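\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{game}{Game}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hw}{\mathcal{H}_0^{\mathsf{w}}}

\title{\bf Comparing Sequential Forecasters Under Unbounded Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two forecasters predict a sequence of outcomes and are judged by an unbounded score, such as squared error or the logarithmic score. Can we tell which has been better on average, in finite samples and at any stopping time, if we know no bound on the scores or their moments? Choe and Ramdas left open the construction of a general anytime-valid procedure for unbounded scores. We give a confidence sequence (CS) for every scoring rule and every model of the conditional outcome laws, with a converse that characterizes when such inference is possible.

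Knowledge of shape turns out to replace knowledge of scale. If each outcome is conditionally log-concave, its location and scale may be chosen adversarially in every round, and our CS remains valid for all scores of polynomial growth. Heavy-tailed shape classes are also covered. On well-behaved data the CS has the iterated-logarithm width with the optimal constant. Symmetry or bounded kurtosis, in contrast, permits no finite interval.

We also determine the price of an unknown scale. For log-concave data observed in $[-L,L]$, the range term of Bernstein's inequality becomes $2L/\alpha$, with a sharp constant. For a score differential of degree $d$, evidence that one forecaster is better on average can grow only like $t^{1/d}$, and our e-process attains this exponent.
\end{abstract}

\tableofcontents

\section{Introduction}

Forecasts of temperature, inflation and volatility are usually compared with scores that have no upper or lower bound. Choe and Ramdas (2024) showed how to monitor the average expected score differential $\Delta_t$ between two forecasters with no stationarity assumption, but their main theorems need a known bound on the differentials. For general unbounded scores they offer an asymptotic guarantee, and in their Section~G they pose a fully general anytime-valid procedure as an open problem.

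An example shows the difficulty. Suppose that $10{,}000$ score differentials look like draws from $N(0.1,1)$, so that the $t$-statistic is about $10$. Suppose we even know that each one is conditionally Gaussian. The first could have come from $N(-1000,1000^2)$ and landed in $[-4,4]$ by chance, which has probability about $1/500$. In that case $\Delta_t$ has been negative throughout. A single round can hide an arbitrarily large expected loss, and no amount of later data will expose it.

The example also suggests a remedy: for a Gaussian, hiding a larger loss takes proportionally more luck. We show that the total luck spent on keeping the observations inside their observed range can be bounded uniformly over time, with no assumptions. What remains is a deterministic question: how much bias can that much luck conceal? This leads to three sets of results.

\begin{enumerate}
\item \emph{A general procedure and its converse.} For any score and any model, adding the largest concealable bias to an empirical Bernstein (EB) boundary gives a CS (Theorem~\ref{thm:general}). Every valid interval must pay a term of this form (Theorem~\ref{thm:converse}). This gives a necessary and sufficient condition for consistent comparison (Corollary~\ref{cor:iff}).

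\item \emph{Inference with no knowledge of scale.} Under a shape assumption, for differentials growing like $\|y\|^d$, we obtain an explicit CS (Theorem~\ref{thm:main}). Its radius is roughly
\[
\frac{\sqrt{2\hat V_t\,\{\log\log \hat V_t+\log(1/\alpha)\}}}{t}
\;+\;\text{const}\cdot\frac{M_t}{t}\left(\frac{\log M_t}{\alpha}\right)^{d},
\]
where $\hat V_t$ is the empirical variance process and $M_t$ is the largest magnitude \emph{observed} so far. To our knowledge, no shrinking nonasymptotic CS was known even for Gaussian observations with arbitrary unknown means and variances.

\item \emph{The price.} The exponent $d$ cannot be improved, either on $1/\alpha$ or on $\log M_t$ (Theorems~\ref{thm:exact} and~\ref{thm:price}). Establishing a fixed advantage at level $\alpha$ takes $\alpha^{-d+o(1)}$ rounds, against order $\log(1/\alpha)$ for bounded scores.
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover related work and preliminaries. Section~\ref{sec:main} develops the CSs and an e-process, Section~\ref{sec:lower} shows that they are sharp, and Section~\ref{sec:disc} discusses extensions and limitations. Proofs are in Section~\ref{sec:proofs}.

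\section{Related Work}\label{sec:related}

\paragraph{Comparison of Forecasts.}
The tests of Diebold and Mariano (1995) and Giacomini and White (2006) allow unbounded scores but are asymptotic and use a fixed sample size. Lai et al.\ (2011) gave asymptotic intervals for $\Delta_t$. Anytime-valid comparison is due to Henzi and Ziegel (2022) for step-by-step dominance and to Choe and Ramdas (2024) for dominance on average. Arnold et al.\ (2024) treat many forecasters. For average dominance they divide predictably bounded differentials by their bounds, which changes the estimand, or use parametric tail bounds. Coelho (2026) gives an EB CS designed for tail forecasts.

\paragraph{Confidence Sequences for Unbounded Data.}
Table~\ref{tbl:related} lists the closest methods. The nonasymptotic ones that allow a drifting mean need a bound stated in the units of the data. Those that need no such bound assume a fixed mean. Ramdas and Martinez-Taboada (2026) obtain Gaussian-efficient nonasymptotic sets for unbounded means under moment conditions. They also reach the iterated-logarithm width through a refined grid of bets, with the same weights as our~\eqref{eq:levels}. Without assumptions, de la Pe\~na et al.\ (2004) prove an upper law of the iterated logarithm (LIL) for sums centered at \emph{truncated} conditional means. Our Proposition~\ref{ppn:free} is in that spirit. Our contribution is the passage from truncated to actual means.

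\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|c}
\hline
\bf Method & \bf Target & \bf Requirement & \bf Nonasymp.\\\hline
Howard et al.\ (2021) & running mean & known range or tail parameter & yes\\
Wang and Ramdas (2023) & weighted running mean & known moment bound & yes\\
Mineiro (2022) & running mean, one side & known one-sided bound & yes\\
Wang and Ramdas (2025) & fixed mean & IID Gaussian & yes\\
Waudby-Smith et al.\ (2024) & running mean & Lyapunov-type conditions & no\\
Theorem~\ref{thm:main} & running mean & known shape class & yes\\\hline
\end{tabular}
\caption{Confidence sequences for means of possibly unbounded observations.}
\label{tbl:related}
\end{table}

\paragraph{Impossibility Results and Single Observations.}
Bahadur and Savage (1956) showed that inference on a mean needs some restriction on tails. Our converse is a quantitative form of their argument, stated through a modulus as in Donoho and Liu (1991). Abbott and Rosenblatt (1963), Blachman and Machol (1987) and Edelman (1990) found that one Gaussian or unimodal observation of unknown scale gives an interval for its center, with length of order $1/\alpha$. That phenomenon is the one-round case of Theorem~\ref{thm:main}. Our bound on the mass outside the observed range is a sequential relative of the tolerance limits of Wilks (1941).

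\section{Preliminaries}\label{sec:prelim}

\subsection{Test Supermartingales, Confidence Sequences, and e-Processes}

A \emph{test supermartingale} is a nonnegative supermartingale $(N_t)$ with $N_0=1$. Ville's inequality gives $P(\sup_t N_t\ge x)\le 1/x$. Intervals $(C_t)$ form a \emph{$(1-\alpha)$-CS} for $(\Delta_t)$ if $P(\forall t\ge1:\Delta_t\in C_t)\ge1-\alpha$. A nonnegative adapted process $(E_t)$ is an \emph{e-process} for a null hypothesis if $\E_P[E_\tau]\le1$ for every $P$ in the null and every stopping time $\tau$. It suffices that, under each such $P$, it is dominated by a test supermartingale.

For a law $\rho$ we write $\rho(f)=\int f\,d\rho$, and $\rho(f\mid A)$ for the mean conditional on $A$.

\subsection{Convex Measures}

For $0<\nu<\infty$, let $\cC_\nu$ be the class of $(-1/\nu)$-concave laws on Euclidean space (Borell, 1975). It consists of the point masses and the laws having a density $\varphi$ on an $m$-dimensional affine subspace with $\varphi^{-1/(\nu+m)}$ convex. Let $\cC_\infty$ be the log-concave laws. These classes grow as $\nu$ decreases, and each is closed under affine maps, so membership says nothing about location or scale. Gaussian, Laplace, exponential and uniform laws lie in $\cC_\infty$. Pareto and multivariate Student laws of index at least $\nu$ lie in $\cC_\nu$.

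We use the dilation inequality of Bobkov and Nazarov (2008) and Fradelizi (2009), whose log-concave case is due to Lov\'asz and Simonovits (1993). Let $W$ have a law in $\cC_\nu$, let $\|\cdot\|$ be any norm, and put $\varpi=P(\|W\|>s)$ for some $s>0$. Then
\begin{equation}\label{eq:dilation}
P\big(\|W\|>(1+2x)s\big)\le \varpi\,\big\{1+x(1-\varpi^{1/\nu})\big\}^{-\nu},\qquad x\ge0,
\end{equation}
where the right side is $\varpi^{1+x}$ if $\nu=\infty$. Letting $s\downarrow0$ gives the case $s=0$.

\section{Anytime-Valid Inference for Unbounded Score Differentials}\label{sec:main}

\subsection{The Game and Its Measure-Theoretic Setup}

We use the game of Choe and Ramdas (2024), with one more move for the statistician. Let $S$ be any scoring rule on any outcome space, with larger scores being better.

\begin{game}
For $t=1,2,\dots$:
\begin{enumerate}\setlength\itemsep{0em}
\item The forecasters announce $p_t$ and $q_t$. This fixes $f_t(y)=S(p_t,y)-S(q_t,y)$.
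\item The statistician picks a finite \emph{envelope} $g_t\ge|f_t|$, for example $g_t=|f_t|$.
\item Reality secretly picks a law $r_t$, and $y_t\sim r_t$ is revealed.
\end{enumerate}
\end{game}

Formally, $f_t,g_t,r_t$ are predictable for a filtration $(\cG_t)$, the outcome $y_t$ is $\cG_t$-measurable with conditional law $r_t$, and $r_t(|f_t|)<\infty$. Put $\hat\delta_t=f_t(y_t)$ and $\delta_t=r_t(f_t)$. The estimand and its estimate are
\[
\Delta_t=\frac1t\sum_{i=1}^t\delta_i,\qquad \hat\Delta_t=\frac1t\sum_{i=1}^t\hat\delta_i,
\]
and $T_t=t(\Delta_t-\hat\Delta_t)$ is the cumulative error. The statistician also observes
\[
M_t=\max_{i\le t}g_i(y_i),\qquad \hat V_t=\sum_{i=1}^t(\hat\delta_i-\gamma_i)^2 .
\]
Here $M_0=0$, and $\gamma_i$ is any predictable guess with $|\gamma_i|\le M_{i-1}$, such as $0$ or $\hat\Delta_{i-1}$.

A \emph{model} is a set $\cR$ of laws that integrate the $f_t$. Reality \emph{obeys} $\cR$ if $r_t\in\cR$ for all $t$. It may move within $\cR$ in any way, in response to the whole past. The \emph{radius} of an interval $C_t$ is $\sup_{x\in C_t}|x-\hat\Delta_t|$. Intervals are nonrandomized functions of the data. If $\cR$ contains the point masses, a valid interval must contain $\hat\Delta_t$, so lower bounds on the radius also bound the width.

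\subsection{Warmup: What Holds with No Assumptions}

For a level $L>0$, call $\{g_i\le L\}$ the \emph{window} of round $i$. For laws $\rho=(\rho_1,\dots,\rho_t)$, define the \emph{hazard}, the \emph{hidden bias} and the \emph{windowed variance} by
\begin{gather*}
H_t^L(\rho)=-\sum_{i=1}^t\log\rho_i(g_i\le L),\qquad
D_t^L(\rho)=\sum_{i=1}^t\big\{\rho_i(f_i)-\rho_i(f_i\mid g_i\le L)\big\},\\
V_t^L(\rho)=\sum_{i=1}^t\rho_i\big((f_i-\gamma_i)^2\mid g_i\le L\big).
\end{gather*}
We drop the argument when $\rho=(r_1,\dots,r_t)$. The hazard measures the luck Reality needs for every outcome to fall in its window. It is almost surely finite on $\{M_t\le L\}$.

\begin{lemma}\label{lem:nsm}
For any $L>0$, any $\lambda\in[0,1/(2L))$ and either sign, the processes
\[
N_t^{\pm}(L,\lambda)=\one\{M_t\le L\}\exp\Big\{H_t^L\pm\lambda(T_t-D_t^L)-\frac{\lambda^2\hat V_t}{2(1-2L\lambda)}\Big\}
\]
and $\one\{M_t\le L\}\exp\{(V_t^L-2\hat V_t)/(8L^2)\}$ are test supermartingales.
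\end{lemma}

The first process is the wealth of a gambler who stakes everything on the window and places the usual EB bet inside it. Since we do not know which windows will hold, we spread the capital over all dyadic levels. For $j\ge0$ let
\begin{equation}\label{eq:levels}
L_j=2^j,\qquad \pi_j=\frac1{\log_2(j+2)}-\frac1{\log_2(j+3)},\qquad \ell_j=\log\frac4{\alpha\pi_j}.
\end{equation}
The weights decrease, sum to one, and are of order $1/(j\log^2j)$. Define
\[
J_t=\min\{j\ge0:L_j\ge M_t\},\qquad
u_j(v)=\min_{m=1,2,\dots}\Big\{\frac{v}{2mL_j}+(m+2)L_j\big(\ell_j+2\log(m+1)\big)\Big\}.
\]

\begin{proposition}\label{ppn:free}
Whatever Reality does, with probability at least $1-\alpha$ the following hold for all $t\ge1$ and all $j\ge J_t$:
\begin{equation}\label{eq:event}
H_t^{L_j}\le\ell_j,\qquad V_t^{L_j}\le2\hat V_t+8L_j^2\ell_j,\qquad |T_t-D_t^{L_j}|\le u_j(\hat V_t).
\end{equation}
\end{proposition}

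\subsection{Confidence Sequences for an Arbitrary Model}

Only the hidden bias is left uncontrolled by~\eqref{eq:event}. Its extreme values under a model $\cR$ are
\[
B_t^\pm(L,H,v)=\sup\big\{\pm D_t^L(\rho):\ \rho\in\cR^t,\ H_t^L(\rho)\le H,\ V_t^L(\rho)\le v\big\}.
\]
These depend only on quantities known to the statistician.

\begin{theorem}[A CS for any score and any model]\label{thm:general}
Let
\[
R_t^\pm=\inf_{j\ge J_t}\Big\{u_j(\hat V_t)+B_t^\pm\big(L_j,\ \ell_j,\ 2\hat V_t+8L_j^2\ell_j\big)\Big\}.
\]
If Reality obeys $\cR$, then $[\hat\Delta_t-R_t^-/t,\ \hat\Delta_t+R_t^+/t]$ is a $(1-\alpha)$-CS for $\Delta_t$. Coverage holds on one event of probability at least $1-\alpha$, simultaneously for all models that Reality obeys.
\end{theorem}

The added term is unavoidable, even at a fixed time and for independent outcomes.

\begin{theorem}[Converse]\label{thm:converse}
Let the forecasts and envelopes be deterministic, let $\gamma_i=0$, and let $\alpha<1/3$. Suppose $C_t$ covers $\Delta_t$ with probability at least $1-\alpha$ under every product of $t$ laws from $\cR$. Then for all $L,v>0$,
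\[
\sup_{y_1,\dots,y_t:\ M_t\le L,\ \hat V_t\le v}\ t\,\big(\sup C_t-\hat\Delta_t\big)\ \ge\ B_t^+\Big(L,\ \log\frac1{3\alpha},\ \frac v4\Big)-\sqrt v .
\]
The same holds for $\hat\Delta_t-\inf C_t$ with $B_t^-$.
\end{theorem}

The two theorems involve the same functional, at comparable arguments, up to terms of the size already paid for bounded scores.

The answer becomes explicit when $f_t=f$ and $g_t=g$ do not depend on $t$. For each $L$ with a nonempty window, let
\[
b_L(h)=\sup\big\{|\rho(f)-\rho(f\mid g\le L)|:\rho\in\cR,\ \rho(g\le L)\ge e^{-h}\big\},\qquad
\Gamma_t(L,H)=\max_{1\le k\le t}k\,b_L(H/k).
\]
The quantity $k\,b_L(H/k)$ is the total bias that $k$ IID rounds can hide with hazard $H$.

\begin{corollary}[When comparison is possible]\label{cor:iff}
Let $\cR$ contain the point masses, let $\gamma_i=0$, and let $\alpha<1/3$.
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] On $\{M_t\le L_j\}$, the CS of Theorem~\ref{thm:general} has radius at most $\{3\Gamma_t(L_j,\ell_j)+u_j(tL_j^2)\}/t$.
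\item[(b)] On $\{M_t\le L\}$, every valid interval has worst-case radius at least $\Gamma_t(L,\log\frac1{3\alpha})/t-2L/\sqrt t$.
\item[(c)] There is, for every $\alpha$, a CS whose radius tends to zero uniformly on $\{M_t\le L\}$ for each $L$ if and only if, for each $L$,
\begin{equation}\label{eq:iff}
b_L(h)<\infty\ \text{ for all }h<\infty,\qquad\text{and}\qquad \lim_{h\downarrow0}b_L(h)=0.
\end{equation}
\end{enumerate}
\end{corollary}

Thus a drifting, adaptive Reality can hide at most three times as much bias as the worst IID sample of size $k\le t$. The second condition in~\eqref{eq:iff} excludes the rare extreme outcomes of Bahadur and Savage. It fails for the model of all laws whenever $f$ is unbounded, so some assumption is necessary. The first condition says that a \emph{single} observation must be informative. It is the one that drift makes essential.

The first condition rules out familiar scale-free assumptions. Take $f(y)=y$ and any data $y_1,\dots,y_t$. Let $r_1$ be uniform on the two points $y_1$ and $y_1+2K$, and let the other laws be point masses at the data. These data have probability $1/2$, and $\Delta_t=\hat\Delta_t+K/t$ with $K$ arbitrary. So for $\alpha<1/2$, \emph{the only valid interval is $\R$} under symmetry, under bounded kurtosis, or under sub-Gaussianity with an unknown parameter.

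\subsection{Main Result: Confidence Sequences Without a Known Scale}

Let $\kappa\ge0$ and $d\ge1$. We call a law $r$ \emph{$(\kappa,d)$-regular} for the envelope $g$ if
\begin{equation}\label{eq:regular}
r\big(g\,\one\{g>L\}\big)\le\kappa L\,\big\{r(g\le L)^{-d}-1\big\}\qquad\text{for all $L>0$ with $r(g\le L)>0$.}
\end{equation}
This condition is unchanged when $g$ is multiplied by a constant, so it bounds no moment. It follows from shape alone.

\begin{proposition}\label{ppn:shape}
Let $g(y)=(a+\|Ay-c\|)^d$ for any $a\ge0$, matrix $A$, vector $c$ and norm. If $r\in\cC_\nu$ with $\nu>d\ge1$, then $r$ is $(\kappa,d)$-regular for $g$ with
\[
\kappa=\E(1+2\xi)^d<\infty,\qquad\text{where } P(\xi>x)=(1+x/\nu)^{-\nu}.
\]
For $\nu=\infty$, $\xi$ is standard exponential, so $\kappa=3$ when $d=1$ and $\kappa=13$ when $d=2$.
\end{proposition}

The constant does not depend on the dimension or on $a,A,c$, which may therefore vary freely with the forecasts. Table~\ref{tbl:scores} shows how the standard scores are covered.

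\begin{theorem}[EB confidence sequences without a known scale]\label{thm:main}
Suppose that each $r_t$ is $(\kappa,d)$-regular for $g_t$. Let
\[
R_t=\inf_{j\ge J_t}u_j(\hat V_t)+2\kappa L_{J_t}\Big(\frac4{\alpha\pi_{J_t}}\Big)^d .
\]
\begin{enumerate}\setlength\itemsep{0em}
\item[(a)] The intervals $[\hat\Delta_t-R_t/t,\ \hat\Delta_t+R_t/t]$ form a $(1-\alpha)$-CS for $\Delta_t$.
\item[(b)] On every data sequence with $\hat V_t\to\infty$ and $M_t=O(\hat V_t^{1/2-\eta})$ for some $\eta\in(0,1/2)$,
\[
\limsup_{t\to\infty}\frac{R_t}{\sqrt{2\hat V_t\log\log\hat V_t}}\le1 .
\]
\end{enumerate}
Both statements also hold, with $g_t=|f_t|$ and $(\kappa,d)=(3,1)$, if instead each $\hat\delta_t$ is conditionally symmetric and unimodal.
\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
\hline
\bf Score & \bf Envelope & \bf Assumption on $r_t$\\\hline
Quantile, interval, CRPS, energy & $\sup_y|f_t(y)|$ & none ($\kappa=0$)\\
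Squared error, QLIKE, any Bregman score & $|f_t|$ ($f_t$ is affine) & $\cC_\nu$, $\nu>1$\\
The same, for real outcomes & $|f_t|$ & symmetric and unimodal\\
Log score of Gaussian (mixture) forecasts & $(a_t+\|A_ty-c_t\|)^2$ & $\cC_\nu$, $\nu>2$\\
Any score with growth of degree $d$ & $(a_t+\|A_ty-c_t\|)^d$ & $\cC_\nu$, $\nu>d$\\\hline
\end{tabular}
\caption{Scores covered by Theorem~\ref{thm:main}. No row needs a bound that is uniform over time.}
\label{tbl:scores}
\end{table}

To interpret (b), suppose the pairs $(\hat\delta_i,g_i(y_i))$ happen to be IID, the envelope has a moment of order above two, and $\hat\delta_i$ has variance $\sigma^2>0$. With $\gamma_i=\hat\Delta_{i-1}$, the radius is almost surely at most $(1+o(1))\sqrt{2\sigma^2\log\log t/t}$. By the classical LIL, no CS can have a smaller constant in its radius, even if $\sigma$ is known. If the envelope has only a moment of order $s\in(1,2]$, then $M_t$ and $\hat V_t^{1/2}$ are $O(t^{1/s})$. By~\eqref{eq:ubound} below, the same CS then has radius $O(t^{1/s-1})$ up to logarithms.

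The requirement $\nu>d$ cannot be relaxed. Let $f$ be a polynomial of degree $d$, and consider the densities proportional to $(1+y)^{-\nu-1}$ on $y\ge0$. As $\nu\downarrow d$ they keep a fixed share of their mass near zero while the mean of $f$ diverges. So $\bigcup_{\nu>d}\cC_\nu$ violates~\eqref{eq:iff}.

\subsection{Sequential Tests and e-Processes}

The \emph{weak null} of Choe and Ramdas (2024) is $\Hw:\Delta_t\le0$ for all $t$. Rejecting it when a CS lies above zero gives a level-$\alpha$ sequential test. There is also an explicit e-process.

\begin{theorem}[A polynomial e-process]\label{thm:eprocess}
Under either assumption of Theorem~\ref{thm:main},
\[
E_t=\frac12\sum_{j\ge J_t}\pi_j\left(1+\frac{\big(t\hat\Delta_t-\hat V_t/(2L_j)\big)_+}{(2\kappa+3)L_j}\right)^{1/d}
\]
is an e-process for $\Hw$.
\end{theorem}

The e-processes for bounded scores are exponential in the cumulative score differential, whereas this one is a power of it. The next section shows that this change is forced.

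\section{The Price of an Unknown Scale}\label{sec:lower}

We begin with the exact counterpart of Bernstein's inequality. Take $f_t(y)=y$, which is the squared error differential of the forecasts $\pm1/4$, with $g_t(y)=|y|$ and $\gamma_t=0$. Let $R^*(\alpha,v,L)$ be the infimum of those $R$ for which
\[
P\big(\exists t:\ M_t\le L,\ \hat V_t\le v,\ T_t>R\big)\le\alpha\qquad\text{whenever Reality obeys }\cC_\infty .
\]
This is the smallest worst-case value of $t(U_t-\hat\Delta_t)$ on such data, over all upper confidence sequences $(U_t)$.

\begin{theorem}[Sharp Bernstein bound for log-concave outcomes]\label{thm:exact}
As $\alpha\to0$, uniformly over $v\ge L^2>0$,
\[
R^*(\alpha,v,L)=(1+o(1))\max\Big\{\sqrt{2v\log(1/\alpha)},\ \frac{2L}{\alpha}\Big\}.
\]
\end{theorem}

In particular, substituting the observed range into a bound for bounded data is invalid for small $\alpha$, because that gives a range term of order $L\log(1/\alpha)$. The next result shows that the cost is incurred even on IID Gaussian data, and that adapting to the range has a cost too.

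\begin{theorem}\label{thm:price}
Let $f_t=f$ be a polynomial on $\R$ of degree $d\ge1$ that is unbounded below. Let $g_t(y)=g(y)=c_0(1+|y|)^d\ge|f(y)|$ with $c_0\ge1$, let $\gamma_t=0$, and let the model be $\cC_\infty$.
\begin{enumerate}
\item[(a)] Under $Q$ let the outcomes be IID $N(\mu,1)$, with $\theta=\E_Qf(y_1)>0$. There is $C=C(f,\mu)$ such that, for all $t$, every e-process for $\Hw$ has $Q$-expectation at most $Ct^{1/d}$ at time $t$. Every level-$\alpha$ test of $\Hw$ rejects by time $t$ with $Q$-probability at most $C\alpha t^{1/d}$. The e-process of Theorem~\ref{thm:eprocess} satisfies $E_t\ge t^{1/d-o(1)}$, $Q$-almost surely.
\item[(b)] Let $\alpha\le1/2$ and $\Lambda\ge1$. Suppose a $(1-\alpha)$-CS has radius at most $\Lambda\,t^{-1}\sum_{i\le t}g(y_i)$ whenever $M_t\le L$. If $L\ge C'$, then
\[
\Lambda^{1/d}\log(2\Lambda)\ \ge\ \frac{\log L}{C'\alpha},
\]
where $C'$ depends only on $f$ and $c_0$.
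\end{enumerate}
\end{theorem}

The case $d=1$ is squared error, and $d=2$ includes the log score of two Gaussian forecasts. The limits in (a) use only Gaussian laws. Together with Theorem~\ref{thm:eprocess}, they show that the optimal time to rejection is $\alpha^{-d+o(1)}$. The CS of Theorem~\ref{thm:main} has the property in (b) with $\Lambda^{1/d}=O(\alpha^{-1}\log L\,(\log\log L)^2)$, as one sees by taking $j=J_t$ and $m=1$. Hence the exponent $d$ is optimal on both $1/\alpha$ and $\log M_t$.

\section{Extensions and Discussion}\label{sec:disc}

\paragraph{On the shape assumption.}
Like any assumption strong enough for~\eqref{eq:iff}, it cannot be verified from the data. It need only hold approximately. Suppose $1/K\le dr_t/d\bar r_t\le K$ for some $\bar r_t\in\cC_\nu$, which allows many modes. Applying~\eqref{eq:tail} below to $\bar r_t$ shows that $r_t$ is $(K^{d+2}\kappa,d)$-regular. Since the event~\eqref{eq:event} does not involve the model, one may report intervals for a range of $\kappa$ with no correction for multiplicity.

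\paragraph{On removing the polynomial cost.}
The cost arises when Reality spends all of its hazard in one round. If no round carries more than a share $1/k$ of the total, convexity replaces $e^{dH}-1$ in~\eqref{eq:bias} by $k(e^{dH/k}-1)$. The dependence on $1/\alpha$ is then logarithmic once $k\ge d\ell_{J_t}$. For IID outcomes and a fixed envelope, $k=t$.

\paragraph{Limitations.}
The constants in Theorem~\ref{thm:main} are not optimized. Its second term can dominate at moderate sample sizes, especially for $d=2$, and Section~\ref{sec:lower} shows that much of this is inherent. Theorem~\ref{thm:converse} is a worst-case statement over data with a given range and variance. Theorem~\ref{thm:price}(b) determines the exponents but leaves a gap of powers of $\log\log L$ and $\log(1/\alpha)$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
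\item Abbott, J. H. and Rosenblatt, J. I. (1963). Two stage estimation with one observation on the first stage. \emph{Ann. Inst. Statist. Math.} 14.
\item Arnold, S., Gavrilopoulos, G., Schulz, B. and Ziegel, J. (2024). Sequential model confidence sets. arXiv:2404.18678.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\item Blachman, N. M. and Machol, R. E. (1987). Confidence intervals based on one or more observations. \emph{IEEE Trans. Inform. Theory} 33.
\item Bobkov, S. G. and Nazarov, F. L. (2008). Sharp dilation-type inequalities with a fixed parameter of convexity. \emph{J. Math. Sci.} 152.
\item Borell, C. (1975). Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6.
\item Choe, Y. J. and Ramdas, A. (2024). Comparing sequential forecasters. \emph{Oper. Res.} 72. arXiv:2110.00115.
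\item Coelho, R. (2026). Comparing tail forecasts: the number of exceedances is the sample size. arXiv:2610.40366.
\item de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32.
\item Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. \emph{J. Bus. Econom. Statist.} 13.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\item Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. \emph{Amer. Statist.} 44.
\item Fan, X., Grama, I. and Liu, Q. (2015). Exponential inequalities for martingales with applications. \emph{Electron. J. Probab.} 20.
\item Fradelizi, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron. J. Probab.} 14.
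\item Giacomini, R. and White, H. (2006). Tests of conditional predictive ability. \emph{Econometrica} 74.
\item Henzi, A. and Ziegel, J. F. (2022). Valid sequential inference on probability forecast performance. \emph{Biometrika} 109.
\item Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49.
\item Lai, T. L., Gross, S. T. and Shen, D. B. (2011). Evaluating probability forecasts. \emph{Ann. Statist.} 39.
\item Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4.
\item Mineiro, P. (2022). A lower confidence sequence for the changing mean of non-negative right heavy-tailed observations with bounded mean. arXiv:2210.11133.
\item Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
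\item Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. \emph{Stochastic Process. Appl.} 163.
\item Wang, H. and Ramdas, A. (2025). Anytime-valid $t$-tests and confidence sequences for Gaussian means with unknown variance. \emph{Sequential Anal.} 44.
\item Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. \emph{Ann. Statist.} 52.
\item Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.} 12.
\end{list}}

\appendix
\section{Main Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:nsm} and Proposition~\ref{ppn:free}}

\begin{proof}[Proof of Lemma~\ref{lem:nsm}]
Condition on $\cG_{t-1}$ and let $w=r_t(g_t\le L)$. If $M_{t-1}>L$ or $w=0$, both processes vanish at time $t$ almost surely. Otherwise let $\tilde r=r_t(\,\cdot\mid g_t\le L)$. For every function $\phi\ge0$,
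\begin{equation}\label{eq:window}
r_t\big(w^{-1}\one\{g_t\le L\}\,\phi\big)=\tilde r(\phi).
\end{equation}
Put $\zeta=\mp(f_t-\gamma_t)$, so that $|\zeta|\le2L$ on the window, and put $\psi=\lambda^2/\{2(1-2L\lambda)\}$.

We follow the EB argument of Howard et al.\ (2021). By Fan et al.\ (2015, proof of Lemma~4.1), for $z\ge-c$ and $0\le\lambda<1/c$,
\[
\exp\big\{\lambda z-c^{-2}(-\log(1-c\lambda)-c\lambda)z^2\big\}\le1+\lambda z .
\]
For $c=2L$, the factor $c^{-2}(-\log(1-c\lambda)-c\lambda)=\lambda^2\sum_{k\ge0}(c\lambda)^k/(k+2)$ is at most $\psi$. Hence $\tilde r(e^{\lambda\zeta-\psi\zeta^2})\le1+\lambda\tilde r(\zeta)\le e^{\lambda\tilde r(\zeta)}$. So $\phi=\exp\{\lambda(\zeta-\tilde r(\zeta))-\psi\zeta^2\}$ has $\tilde r(\phi)\le1$. The multiplicative increment of $N^\pm$ is $w^{-1}\one\{g_t\le L\}\phi$ evaluated at $y_t$, and~\eqref{eq:window} proves the first claim.

Next, $\chi=\zeta^2/(4L^2)$ lies in $[0,1]$ on the window, where $e^{-\chi}\le1-\chi/2$. So $\phi=\exp\{\tilde r(\chi)/2-\chi\}$ has $\tilde r(\phi)\le1$. The increment of the second process is $\one\{g_t\le L\}\phi$, whose mean is at most $w\le1$.
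\end{proof}

\begin{proof}[Proof of Proposition~\ref{ppn:free}]
Fix $j$, and note that $j\ge J_t$ means $M_t\le L_j$. Apply Ville's inequality to $N^+(L_j,0)$ and to the second process of Lemma~\ref{lem:nsm}. Each of the first two inequalities in~\eqref{eq:event} then fails at some such $t$ with probability at most $e^{-\ell_j}$.

For $m\ge1$ take $\lambda=1/\{(m+2)L_j\}$, so that $\lambda/\{2(1-2L_j\lambda)\}=1/(2mL_j)$. Apply Ville's inequality to $N^\pm(L_j,\lambda)$ at the threshold $(m+1)^2e^{\ell_j}$, and use $H_t^{L_j}\ge0$. Except with probability $e^{-\ell_j}/(m+1)^2$,
\[
\pm(T_t-D_t^{L_j})\le\frac{\hat V_t}{2mL_j}+(m+2)L_j\big(\ell_j+2\log(m+1)\big)\qquad\text{whenever }M_t\le L_j .
\]
Summing over $m$ and both signs costs at most $2e^{-\ell_j}$. Level $j$ thus costs at most $4e^{-\ell_j}=\alpha\pi_j$, and these sum to $\alpha$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:general} and~\ref{thm:converse} and Corollary~\ref{cor:iff}}

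\begin{proof}[Proof of Theorem~\ref{thm:general}]
On the event~\eqref{eq:event}, for each $j\ge J_t$, the realized sequence $(r_1,\dots,r_t)$ is feasible in the supremum defining $B_t^\pm(L_j,\ell_j,2\hat V_t+8L_j^2\ell_j)$. Also $\pm T_t\le u_j(\hat V_t)\pm D_t^{L_j}$. Taking the infimum over $j$ gives $\pm T_t\le R_t^\pm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\rho$ be feasible for $B_t^+(L,\log\frac1{3\alpha},v/4)$, and draw $y_i\sim\rho_i$ independently. Then $P(M_t\le L)\ge3\alpha$. Given this event the outcomes remain independent, $\hat V_t$ has mean at most $v/4$, and $T_t-D_t^L(\rho)$ has mean zero and variance at most $v/4$. By the inequalities of Markov and Chebyshev, the event
\[
\big\{M_t\le L,\ \ \hat V_t\le v,\ \ T_t\ge D_t^L(\rho)-\sqrt v\big\}
\]
has probability at least $3\alpha(1-\frac14-\frac14)>\alpha$. It therefore contains a data sequence on which $\Delta_t\in C_t$. There $t(\sup C_t-\hat\Delta_t)\ge D_t^L(\rho)-\sqrt v$. Now take the supremum over $\rho$. For the lower endpoint, replace $f_i$ by $-f_i$.
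\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
(a) Write $\Gamma=\Gamma_t(L,H)$, and note that $b_L$ is nondecreasing. If $h\le H/t$, then $b_L(h)\le\Gamma/t$. If $H/t<h\le H$, then $k=\lfloor H/h\rfloor$ satisfies $H/(2h)\le k\le t$, so $b_L(h)\le\Gamma/k\le2\Gamma h/H$. Hence $\sum_{i\le t}h_i\le H$ implies $\sum_{i\le t}b_L(h_i)\le3\Gamma$. This gives $B_t^\pm\le3\Gamma$. Finally, $\hat V_t\le tL_j^2$ on $\{M_t\le L_j\}$.

(b) Take $k$ copies of a law that nearly attains $b_L(H/k)$, followed by point masses in the window. The windowed variance is at most $tL^2$, so $\max_\pm B_t^\pm(L,H,tL^2)\ge\Gamma$. Apply Theorem~\ref{thm:converse} with $v=4tL^2$.

(c) Assume~\eqref{eq:iff}. For every $k_0$ we have $\Gamma_t/t\le k_0b_L(H)/t+b_L(H/k_0)$, so $\Gamma_t/t\to0$. Taking $m=\lceil\sqrt t\rceil$ shows that $u_j(tL_j^2)/t\to0$, so (a) gives sufficiency.

Conversely, if $b_L(h)=\infty$, then (b) makes the worst-case radius infinite for every $t$ once $3\alpha<e^{-h}$. If $b_L(0+)>0$, then $\Gamma_t\ge t\,b_L(0+)$, and (b) keeps the radius away from zero.
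\end{proof}

\subsection{Proof of Proposition~\ref{ppn:shape}}

Fix $L$ with $w=r(g\le L)>0$, so that $s=L^{1/d}-a\ge0$. The vector $W=Ay-c$ has a law in $\cC_\nu$, and $P(\|W\|>s)=1-w$. Since $a\ge0$, the inequality $g>(1+2x)^dL$ implies $\|W\|>(1+2x)s$. For finite $\nu\ge1$ we have $1-(1-w)^{1/\nu}\ge w/\nu$, and for $\nu=\infty$ we have $(1-w)^x\le e^{-wx}$. In both cases~\eqref{eq:dilation} gives
\[
r\big(g>(1+2x)^dL\big)\le(1-w)\,P(\xi>wx),\qquad x\ge0 .
\]
So, given $g>L$, the variable $g$ is stochastically dominated by $L(1+2\xi/w)^d$. Therefore
\begin{equation}\label{eq:tail}
r\big(g\,\one\{g>L\}\big)\le L(1-w)\,\E(1+2\xi/w)^d\le\kappa L(1-w)w^{-d}.
\end{equation}
Finally, $(1-w)w^{-d}=w^{-d}-w^{1-d}\le w^{-d}-1$ because $d\ge1$. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:eprocess}}

Both proofs use one estimate. Under regularity, whenever $L'\ge L$ and $H_t^L<\infty$,
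\begin{equation}\label{eq:bias}
|D_t^{L'}|\le2\kappa L\,\big(e^{dH_t^L}-1\big).
\end{equation}
To see this, let $\delta_i'=r_i(f_i\mid g_i\le L')$ and $h_i=-\log r_i(g_i\le L)$. The function $f_i-\delta_i'$ integrates to zero over $\{g_i\le L'\}$. Outside that set, its absolute value is at most $g_i+L'\le2g_i$. So
\[
|\delta_i-\delta_i'|\le2\,r_i\big(g_i\one\{g_i>L'\}\big)\le2\,r_i\big(g_i\one\{g_i>L\}\big)\le2\kappa L(e^{dh_i}-1).
\]
Summing, and using $\sum_i(e^{dh_i}-1)\le e^{d\sum_ih_i}-1$, gives~\eqref{eq:bias}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) On the event~\eqref{eq:event}, apply~\eqref{eq:bias} with $L=L_{J_t}$ and $L'=L_j$. For every $j\ge J_t$ this gives $|T_t|\le u_j(\hat V_t)+2\kappa L_{J_t}e^{d\ell_{J_t}}$. Hence $|T_t|\le R_t$.

(b) Write $J=J_t$ and $v=\hat V_t$. Let $j^*$ be the least $j\ge J$ with $L_j^2\ge v$. For an integer $k\ge1$ put $\ell=\ell_{j^*}+2\log(2k+1)$. We claim that
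\begin{equation}\label{eq:ubound}
\inf_{j\ge J}u_j(v)\le(1+2/k)\sqrt{2v\ell}+3kL_J\ell .
\end{equation}
Let $x=\sqrt{v/(2\ell)}$, so that $2x\ell=\sqrt{2v\ell}$. If $x\le kL_J$, take $j=J$ and $m=k$. The two terms of $u_j$ are then at most $x\ell$ and $3kL_J\ell$.

Otherwise choose $j\ge J$ with $kL_j<x\le2kL_j$, and let $m=\lceil x/L_j\rceil\le2k$. Since $L_j<x\le\sqrt v$, we have $j\le j^*$ and $\ell_j\le\ell_{j^*}$. Thus
\[
u_j(v)\le\frac v{2x}+(x+3L_j)\ell\le(2+3/k)\,x\ell ,
\]
which proves~\eqref{eq:ubound}.

Under the hypotheses of (b), $L_J\le\max(1,2M_t)=O(v^{1/2-\eta})$ and $1/\pi_J=O(\log^2v)$. For fixed $k$, $\ell\sim\log j^*\sim\log\log v$. So both $3kL_J\ell$ and the second term of $R_t$ are $o(\sqrt v)$. The limit superior is therefore at most $1+2/k$, and $k$ is arbitrary.

\emph{The symmetric unimodal case.} By Khintchine's theorem, a symmetric unimodal law is a mixture of uniform laws with the same center. So, given $\cG_{t-1}$, $\hat\delta_t$ is distributed as $\delta_t+s_t\upsilon_t$, with $\upsilon_t$ uniform on $[-1,1]$ and independent of $s_t\ge0$. Extend the probability space by drawing $s_t$ from its conditional law given $\cG_{t-1}$ and $\hat\delta_t$, with fresh randomness for each $t$.

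In the filtration $\cG_t'=\cG_t\vee\sigma(s_1,\dots,s_{t+1})$, the variable $\hat\delta_t$ is conditionally uniform on $[\delta_t-s_t,\delta_t+s_t]$. This law is log-concave and still has mean $\delta_t$. Treat $\hat\delta_t$ as the outcome, with envelope $|\cdot|$. Proposition~\ref{ppn:shape} gives $(3,1)$-regularity, while $\Delta_t$ and all observed statistics are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eprocess}]
By the last argument we may assume regularity, since stopping times for $(\cG_t)$ remain stopping times for $(\cG'_t)$. Fix $j\ge J_t$ and write
\[
L=L_j,\qquad G=t\hat\Delta_t-\frac{\hat V_t}{2L},\qquad Y=\max\big\{N_t^-(L,0),\ N_t^-(L,1/(3L))\big\}.
\]
Then $Y\ge e^{H_t^L}\ge1$. Under $\Hw$ we have $-T_t\ge t\hat\Delta_t$, so $\log Y\ge(G+D_t^L)/(3L)$. By~\eqref{eq:bias} and $\log Y\le Y^d-1$,
\[
G/L\le3\log Y+2\kappa(Y^d-1)\le(2\kappa+3)(Y^d-1).
\]
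Hence $\{1+G_+/((2\kappa+3)L)\}^{1/d}\le Y$. It follows that
\[
E_t\le\sum_{j\ge0}\frac{\pi_j}2\big\{N_t^-(L_j,0)+N_t^-(L_j,1/(3L_j))\big\},
\]
and the right side is a test supermartingale by Lemma~\ref{lem:nsm}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Let $\ell=\log(1/\alpha)$ and $R_0=\max\{\sqrt{2v\ell},2L/\alpha\}$. Fix $\epsilon\in(0,1)$. All $o(1)$ terms are uniform in $v$ and $L$.

\paragraph{Upper bound.}
Consider a round with window probability $w=e^{-h}$. By the first inequality in~\eqref{eq:tail}, with $d=1$ and $\E\xi=1$, its hidden bias is at most
\[
r_i\big((|y|+L)\one\{|y|>L\}\big)\le L(1-w)(2+2/w)\le2L(e^h-1+h).
\]
Summing gives $D_t^L\le2L(e^{H_t^L}-1+H_t^L)$.

For fixed $x>0$, take $\lambda=2x\ell/R_0$. Then $L\lambda\le x\ell\alpha\to0$ and $\lambda^2v/2\le x^2\ell$. Ville's inequality for $N^+(L,\lambda)$ gives, for any $H$,
\begin{equation}\label{eq:joint}
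P\big(\exists t:\ M_t\le L,\ \hat V_t\le v,\ H_t^L\ge H,\ T_t-D_t^L\ge xR_0\big)\le e^{-H}\alpha^{(1-o(1))x^2}.
\end{equation}
Suppose that at some $t$ we have $M_t\le L$, $\hat V_t\le v$ and $T_t>(1+3\epsilon)R_0$. For small $\alpha$, one of three cases occurs.
\begin{enumerate}\setlength\itemsep{0em}
\item $e^{H_t^L}>(1+\epsilon)/\alpha$. By Ville's inequality for $N^+(L,0)$, this has probability at most $\alpha/(1+\epsilon)$.
\item $\epsilon/\alpha<e^{H_t^L}\le(1+\epsilon)/\alpha$. Then $D_t^L\le(1+\epsilon+o(1))R_0$, so $T_t-D_t^L\ge\epsilon R_0$. By~\eqref{eq:joint}, this has probability at most $(\alpha/\epsilon)\alpha^{(1-o(1))\epsilon^2}=o(\alpha)$.
\item $e^{H_t^L}\le\epsilon/\alpha$. Then $D_t^L\le(\epsilon+o(1))R_0$, so $T_t-D_t^L\ge(1+\epsilon)R_0$. By~\eqref{eq:joint} with $H=0$, this has probability $o(\alpha)$.
\end{enumerate}
The total is below $\alpha$ for small $\alpha$, so $R^*\le(1+3\epsilon)R_0$.

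\paragraph{Lower bound.}
Let $y_1+L$ be exponential with mean $K=2(1-\epsilon)L/\alpha$. For small $\alpha$, the event $|y_1|\le L$ has probability $1-e^{-2L/K}>\alpha$. On it, $\hat V_1\le L^2\le v$ and $T_1\ge K-2L$. So $R^*\ge(1-\epsilon-\alpha)\,2L/\alpha$.

Next let $y_1,\dots,y_n$ be IID uniform with mean zero and variance $(1-\epsilon)v/n$. As $n\to\infty$, the constraints $M_n\le L$ and $\hat V_n\le v$ hold with probability tending to one, and $T_n$ converges in law to $N(0,(1-\epsilon)v)$. So $R^*\ge z_\alpha\sqrt{(1-\epsilon)v}$, where the upper normal quantile satisfies $z_\alpha\sim\sqrt{2\ell}$. Since $\epsilon$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:price}}

Reflecting $y$ if necessary, assume that $f$ has a negative leading coefficient. The mean of $f$ under $N(K,K^2)$, and under the uniform law on $[0,K]$, is then a polynomial in $K$ of degree $d$ with a negative leading coefficient. Choose $c_1>0$ and $K_0\ge2$ so that both means are at most $-c_1K^d$ for all $K\ge K_0$.

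\paragraph{Part (a).}
Given $t$, let $K=\max\{K_0,(\theta t/c_1)^{1/d}\}$. Under $P$, let the outcomes be independent, with law $N(\mu,1)$ in rounds $2,\dots,t$ and law $N(K,K^2)$ in all other rounds. Every partial sum of the $\delta_i$ is at most $-c_1K^d+\theta t\le0$, so $P$ satisfies $\Hw$. On the first $t$ outcomes,
\[
\frac{dQ}{dP}\le\sup_yK\exp\Big\{\frac{(y-K)^2}{2K^2}-\frac{(y-\mu)^2}2\Big\}=K\exp\Big\{\frac{(K-\mu)^2}{2(K^2-1)}\Big\}\le Ct^{1/d}.
\]
Under $P$, an e-process has mean at most one and a level-$\alpha$ test rejects with probability at most $\alpha$. Changing measure gives both upper bounds.

Under $Q$, almost surely, $M_t=O(\log^{d/2}t)$, $\hat V_t=O(t)$ and $\hat\Delta_t\to\theta$. Choose $j$ with $\log^dt\le L_j<2\log^dt$. Eventually $j\ge J_t$ and $t\hat\Delta_t-\hat V_t/(2L_j)\ge\theta t/2$. The $j$th term of $E_t$ alone is then $t^{1/d-o(1)}$.

\paragraph{Part (b).}
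Put $c_2=3\cdot2^dc_0$ and $\beta=c_3\Lambda^{1/d}$, where $c_3\ge K_0$ is chosen so that $c_1c_3^d>2c_2$. Let the $y_i$ be independent and uniform on $[0,\beta^i]$. The events $F_i=\{y_i\le\beta^{i-1}\}$ are independent, and each has probability $1/\beta$. On $F_i$, since $\beta\ge2$,
\[
\sum_{k\le i}g(y_k)\le2^dc_0\Big(\beta^{(i-1)d}+\sum_{k<i}\beta^{kd}\Big)\le c_2\beta^{(i-1)d}.
\]
Suppose also that $c_2\beta^{(i-1)d}\le L$. Then $M_i\le L$, and every $x\in C_i$ satisfies
\[
ix\ \ge\ -(\Lambda+1)c_2\beta^{(i-1)d}\ >\ -c_1\beta^{id}\ \ge\ i\Delta_i .
\]
So the CS fails on $F_i$. For $L\ge c_2$, the number $n$ of such indices $i$ is at least $\log(L/c_2)/(d\log\beta)$. Validity requires $(1-1/\beta)^n\ge1-\alpha$, and hence $n/\beta\le-\log(1-\alpha)\le2\alpha$. Therefore
\[
\beta\log\beta\ge\frac{\log(L/c_2)}{2d\alpha}.
\]
For $L\ge c_2^2$ the numerator is at least $\frac12\log L$. Substituting $\beta=c_3\Lambda^{1/d}$ completes the proof. \qed

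\end{document}
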